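# Diameter, k-Center and Almost Optimal Spanners for Graphs in Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sliding windows in which the metric itself expires. The stream consists of edges of an undirected graph on $n$ vertices, and distances are measured in the graph formed by the last $N$ edges. For every fixed $\varepsilon>0$ and every $\kappa\ge1$, we give a randomized algorithm that maintains a spanner of stretch $O_\varepsilon(\kappa^{1+\varepsilon})$ in $O_\varepsilon(n^{1+1/\kappa}+n\,\mathrm{polylog}(nN))$ bits. This holds for unweighted graphs and streams fixed in advance. The exponent of $\kappa$ cannot be less than 1, even if no edge expires.

The same approximation ratio follows for the diameter and for $k$-center. We also prove that estimating either value within a fixed integer factor $\rho$ takes $\Omega_\rho(n^{1+1/(4\rho+1)})$ bits when $N\ge n^2$ and $k\le n/2$.

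**Keywords and phrases** Streaming, Sliding Windows, Spanners, Diameter, k-Center

## 1 Introduction

A summary of a sliding window has to be compressed repeatedly, and the errors of successive compressions tend to multiply. For the diameter of points in a metric space, Chan and Sadjad [6] paid a ratio exponential in $m$ for space about $N^{1/(m+1)}$. Cohen-Addad, Schwiegelshohn and Sohler [8] removed this trade-off. They obtained ratios $3+\varepsilon$ for diameter and $6+\varepsilon$ for $k$-center, storing a number of points independent of $N$.

Their analysis needs a fixed metric. Two points that are close to a third point stay close to each other after the third has expired. This fails in a network of recent interactions, where the stream items are the edges that define the distances. We ask how much this costs.

The benchmark is the insertion-only model, in which $\tilde O(n^{1+1/\kappa})$ space preserves all distances up to a factor $2\kappa-1$ [1, 10]. For sliding windows, the best published bound we know of is that of Crouch, McGregor and Stubbs [9], who achieve this factor in space $\tilde O(\sqrt{Nn^{1+1/\kappa}})$. For $N=n^2$, their bound is at least $n^{3/2}$ however large the stretch is.

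### Our Contribution

We show that expiration costs almost nothing in this trade-off. For unweighted undirected graphs and streams fixed in advance, stretch $O_\varepsilon(\kappa^{1+\varepsilon})$ can be maintained with high probability in $O_\varepsilon(n^{1+1/\kappa}+n\,\mathrm{polylog}(nN))$ bits (Theorem 9). In particular, $n\,\mathrm{polylog}(nN)$ bits suffice for stretch $O_\varepsilon(\log^{1+\varepsilon}n)$.

One summary serves all distances, the diameter, and $k$-center for every $k$. Edge lengths in $[1,\alpha]$ increase the space by a factor of roughly $\log\alpha$ (Theorem 10).

Theorem 11 gives a lower bound for arbitrary randomized algorithms. Together, for $n^2\le N\le n^{O(1)}$ and $k\le n/2$, the bounds show that estimating the diameter or the $k$-center radius of an unweighted window within a large constant factor $\rho$ has space complexity
$$n^{1+\rho^{-1+o(1)}},$$
where $o(1)$ refers to $\rho\to\infty$.

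Our constants are doubly exponential in $1/\varepsilon^2$, and we do not optimize running time. Whether stretch $O(\kappa)$ is possible remains open.

### Techniques

The algorithm is recursive. Let $b$ be a small power of $n$ and $t$ a large constant. One step passes from $n$ vertices to about $n/b^t$ or fewer landmarks. Each landmark can use more memory, so the stretch parameter drops by a factor $\Omega(t)$. For almost linear stretch, the step may lengthen edges by only $t^{1+o(1)}$. There are three stages.

1. Every edge is filed in a cluster of radius at most $t$. This gives two connections between its ends. One has length exponential in $t$ and lasts as long as the edge. The other has length $O(t)$ but expires too early. The cluster centers play the role of the attraction points of [8].
2. Most long connections are replaced using short connections from *later* parts of the stream. The remaining ones are stored and never enter the recursion, so their length is paid only additively.
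3. Vertices keep changing their landmarks. We reconnect them to their old landmarks through chains of intermediate ones. A new member of a chain inherits the connections of the member it replaces.

### Related Work

**Diameter and k-Center.** For points in a fixed metric, Giliberti, Hajiaghayi and Monemizadeh [13] improved the $k$-center ratio of [8] to $4+\varepsilon$. Blank et al. [5] allow arbitrary expiration times.

**Spanners.** Feigenbaum et al. [11] proved streaming lower bounds for distances using graphs of large girth, and Section 5 adapts that idea. With explicit deletions, Filtser, Kapralov and Nouri [12] obtain stretch $\tilde O(n^{2/3})$ in one pass and $\tilde O(n)$ space.

We borrow several tools. Algorithm 1 is a truncated form of the clustering of Baswana and Sen [2], run in one pass as in [1, 10]. The pivots and the ball-counting argument of the second stage follow Thorup and Zwick [16]. Our lists are relatives of Cohen's least-element lists [7]. Ben-Levy and Parter [3] and Biswas et al. [4] alternate truncated clustering with contraction to get bounds of the form $\kappa^{1+o(1)}$ for static graphs.

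Section 2 fixes notation and Section 3 constructs the spanner. Section 4 treats diameter and $k$-center, and Section 5 proves the lower bound.

## 2 Preliminaries

The stream $e_1,e_2,\dots$ consists of edges on a known set $V$ of $n$ vertices. Repetitions are allowed, and the stream does not depend on the algorithm's random choices. A *$\sigma$-spanner* is a subgraph that increases no distance by a factor greater than $\sigma$.

A *stamped walk* is a walk of stream edges together with a number, its *stamp*, that is at most the position of each of its edges. A concatenation receives the smallest stamp of its parts. Walks are always stored explicitly.

A set of stream edges is a *suffix $\sigma$-spanner* if, for every edge $e_s=uv$ seen so far, it contains a $u$–$v$ walk of length at most $\sigma$ with stamp at least $s$. Its restriction to any suffix of the stream is a $\sigma$-spanner of that suffix.

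For $p\ge1$, a *$p$-sample* of a set $U$ is a uniformly random subset of size $\lfloor |U|/p\rfloor$. Let $b\ge1$ be an integer.

▶ **Lemma 1.** *A $p$-sample of $U$ misses a fixed subset of at least $pb$ elements with probability at most $e^{-b/2}$.*

**Proof.** The sample has at least $|U|/(2p)$ elements, so the probability is at most $(1-pb/|U|)^{|U|/(2p)}$. ◀

A *list* holds stamped walks that start at a common vertex, its *owner*. The other end of an entry is its *head*, and we write an entry as (owner, head). When we insert a walk or merge two lists, we keep one entry of largest stamp for each head. Entries are sorted by decreasing stamp, with ties broken by the name of the head.

Let $S$ be a vertex set. An entry is *obsolete* for $S$ if it is preceded by an entry whose head is in $S$. The first such entry is its *guard*. A list with no obsolete entry is *clean*.

▶ **Lemma 2.** *Let $S$ be a $p$-sample of $U$, with $p$ an integer. Let $I$ be a collection of stamped walks with heads in $U$, chosen independently of $S$. Except with probability $e^{-b/2}$, every clean list obtained from all the walks of $I$ by insertions, merges and removals of obsolete entries has at most $pb$ entries.*

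**Proof.** Sort the heads of $I$ by their best entries. We may assume that there are more than $pb$ heads. By Lemma 1, the first head $z\in S$ is among the first $pb$. The best entry of $z$ is never obsolete, so it is in the final list. All other entries of that list precede it, so their heads precede $z$. ◀

## 3 The Spanner Problem

Fix $\varepsilon\in(0,1]$ and let $r=\lceil64^{1/\varepsilon}\rceil$. We use an absolute integer constant $\gamma$ and constants $t,C,c_\varepsilon$ that depend on $\varepsilon$. They are chosen in this order in the proof of Theorem 9, with $t$ a multiple of 4.

An *instance* of the algorithm has $n$ vertices, a bound $T=2^m$ on the stream length, and an integer parameter $b\ge c_\varepsilon\log^3(nT)$. Put $K=\log_b n$. A word holds $O(\log(nT))$ bits, or one stream edge with any data attached to it. We prove the following statement by induction on $n$.

> **(∗)** The edges in memory always form a suffix $(1+CK^{1+\varepsilon})$-spanner. With probability at least $1-e^{-b/4}$, the instance never uses more than $nb^\gamma$ words.

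If $n\le b$, we store the newest copy of every edge, and (∗) holds. So assume $n>b$, that is, $K>1$.

The constant in $b^{O(1)}$ is always absolute and independent of $\gamma$. Factors such as $m$, $\log n$, $r$ and $3^t$ are at most $b$ by the choice of $c_\varepsilon$. Lemmas 1 and 2 are used only to bound space. We assume their conclusions and take a union bound at the end. All ties and processing orders follow fixed rules.

A *child of level* $\mu\ge t$ is an instance with fresh randomness, at most $2n/b^\mu$ vertices, and parameter $b^{\lfloor\mu/(2\gamma)\rfloor}$. Each child has a length bound $\ell$. To *export* a walk of length at most $\ell$ between two of its vertices, we feed it to the child as one edge, with the walk attached. Closed walks are skipped.

Every child will receive its walks in nondecreasing order of stamps. Its value of $K$ is at most $4\gamma K/\mu$, provided $t\ge4\gamma$. By induction, the ends of an exported walk with stamp $s$ therefore remain joined in memory by a walk with stamp at least $s$ and length at most
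$$\ell\cdot F(\mu),\qquad\text{where } F(\mu)=1+C\,(4\gamma K/\mu)^{1+\varepsilon}.\tag{1}$$

The stages pass landmarks to each other in the following form. A *frame of height $H$* is a sequence of vertex sets $U_1,\dots,U_H$ with $|U_i|\le2n/b^i$. A *cone at $u$* in this frame consists of $H$ walks from $u$ with a common stamp. The $i$th walk ends in $U_i$ and has length at most $32i$. The end of the last walk is the *tip*.

### From Edges to Demands

A *block of scale $j$* is a dyadic interval of $2^j$ positions, for $0\le j\le m$. For each scale we independently draw two chains
$$V=L_0\supseteq\dots\supseteq L_t,\qquad V=M_0\supseteq\dots\supseteq M_t,$$
in which each set is a $b$-sample of its predecessor.

Every block runs Algorithm 1 on all of its edges, starting from scratch. A vertex $v$ of *height* $h$ has pivots $p_i(v)\in L_i$ for $i\le h$, and it stores a walk of length at most $i$ to $p_i(v)$. Initially all heights are 0 and $p_0(v)=v$. A *cell* is named by a pair $(h,c)$ and initially has no members. Each member stores a walk of length at most $h+1$ to the center $c$.

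```
Algorithm 1  Classifying an edge uv within a block
1: name the ends so that h := height(u) ≤ height(v)
2: if h = t then return heavy
3: the cell of the edge is (h, p_h(v))
4: if p_h(v) ∈ L_{h+1} then p_{h+1}(u) ← p_h(v)
5: if height(v) = h and p_h(u) ∈ L_{h+1} then p_{h+1}(v) ← p_h(u)
6: if the cell has a member in M_t then return heavy
7: make u and v members of the cell; return light
```

▶ **Lemma 3.** *Within a block, each vertex belongs to at most $t(b^2+1)$ cells. Both ends of a heavy edge obtain a cone of height $t$ in the frame $(L_i\cup M_t)_{i\le t}$. Its stamp is the start of the block, and its $i$th walk has length at most $2i$.*

**Proof.** If both ends of an arriving edge $xy$ have height at least $h$, say that the edge offers $p_h(y)$ to $x$. The vertex $x$ reaches height $h+1$ at its first such offer from $L_{h+1}$. By induction on $h$, the sequence of these offers is determined by $L_1,\dots,L_h$. By Lemma 1, $x$ receives at most $b^2$ distinct offers while at height $h$. If $x$ joins a cell $(h,c)$, then $c$ is one of these offers or $p_h(x)$.

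Both ends of a heavy edge have pivots for all $i\le h$. If $h<t$, the cell has a member in $M_t$, which is within distance $2(h+1)$ of both ends through the center. We use this member for all $i>h$. ◀

The block keeps one such cone for each vertex that obtains one.

Every edge is light in its block of scale 0. We *file* it in the largest block in which it is light, in its cell there.

For each member and each $i\in\{0,\dots,t\}$, a cell keeps an *$i$-list* whose heads lie in $M_i$ and whose walks have length at most $3^i$. To file $e_s=uv$, we insert the edge into the 0-list of $u$ and the empty walk into the 0-list of $v$. Both entries have head $v$ and stamp $s$. We then call CleanCell(0).

```
Algorithm 2  CleanCell(i)
1: while i < t and some i-list has an entry (w,c) obsolete for M_{i+1}
2:     let (w,z) be its guard
3:     for each entry (x,c) in an i-list of this cell, including x = w
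4:         insert the walk x–c–w–z into the (i+1)-list of x
5:     remove (w,c)
6:     CleanCell(i+1)
```

▶ **Invariant 1.** For each edge $e_s=uv$ filed in the cell, there are $i$ and $c$ such that the $i$-lists of $u$ and $v$ both have an entry with head $c$ and stamp at least $s$.

Indeed, if line 5 removes one of these entries, its guard has stamp at least $s$. Line 4 has then given both $u$ and $v$ an entry with head $z$ and stamp at least $s$.

The cells of the top block $[1,T]$ are kept permanently. For any other block, we call its parent $R$ its *round*. When $R$ ends, the cells of its two halves are converted as follows and then discarded.

Fix once a uniformly random bijection $\mathrm{rank}:V\to[n]$. For each cell, index $i$ and head $c$, let $w_1,w_2,\dots$ be the vertices whose $i$-lists contain $c$, in decreasing order of the stamps of these entries. For each power of two $\ell$ not exceeding their number, let $p$ have the least rank among $w_1,\dots,w_\ell$. Create a *demand* $(w_x,p)$ for every $w_x\ne p$ with $x<2\ell$. The demand carries:

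- its *long walk* $w_x$–$c$–$p$, of length at most $2\cdot3^t$, whose stamp is the stamp of the demand;
- its *short walk* through the center of the cell, of length at most $2t$, stamped with the start of $R$;
- the cones that $R$ keeps for its two ends.

These cones exist, because each end lies on an edge filed in a half of $R$, and such an edge is heavy in $R$.

▶ **Lemma 4.** *The first stage uses $nb^{O(1)}$ words. After conversion, the ends of a filed edge $e_s$ are joined by at most two demands with stamps at least $s$. There are numbers $\Delta(v)$ with $\sum_v\Delta(v)\le nb^{O(1)}$ such that each round has at most $\Delta(v)$ demands incident to $v$.*

**Proof.** Consider a block, and fix its chain $L$ and the samples of all larger scales. This fixes the sequence of edges that have a given cell and are heavy in all larger blocks. The edges filed in that cell form a prefix of this sequence.

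When Algorithm 2 is run on this fixed sequence, the insertions into the $i$-lists depend only on $M_1,\dots,M_i$. Lemma 2, applied after each insertion, bounds every clean $i$-list by $b^2$ for $i<t$. A list gains at most one entry between cleanings. A $t$-list has at most two entries, because all heads are members and at most two members lie in $M_t$. Only $O(m)$ blocks are in memory at a time, so Lemma 3 gives the space bound.

For a filed edge $e_s=uv$, take $i$ and $c$ from Invariant 1. Let $x$ be the number of corresponding entries with stamp at least $s$, and take the power of two with $\ell\le x<2\ell$. Then $u$, $v$ and the chosen $p$ are all among $w_1,\dots,w_x$. This proves the second claim.

Finally, $\mathrm{rank}(p)\le bn/\ell$. This is trivial for $\ell<b$. Otherwise the first $\lfloor bn/\ell\rfloor$ ranks form an $(\ell/b)$-sample, and Lemma 1 applies. Thus each choice of $p$ gives it at most $2bn/\mathrm{rank}(p)$ demands. Every vertex has $b^{O(1)}$ entries, so we can take $\Delta(v)=b^{O(1)}n/\mathrm{rank}(v)$. The sum of these numbers is $nb^{O(1)}$. ◀

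### Thinning the Demands

We treat the rounds of each scale $j$ separately. When a block $D$ of scale $j'>j$ ends, it takes the surviving demands of its two halves and thins their union.

Let $a=t/4$, and let $A_0=L_t\cup M_t$ be taken from scale $j$. Independently for each pair $(j,j')$, let $A_{g+1}$ be a $b^a$-sample of $A_g$. With $H_g=t+ag$, we have $|A_g|\le2n/b^{H_g}$. In particular, $A_g$ is nonempty only if $H_g\le K+1$.

For a round $R\subseteq D$, define an auxiliary graph $G_R$ from the demands present before thinning. Each demand $(u,v)$ of $R$ or of a later round in $D$ contributes three *hops*: one from $u$ to $v$, and one from each end to the tip of its cone. The first hop stands for the short walk. Thus every hop stands for a walk of length at most $2t$ that is no older than the start of $R$.

The *depth* of a vertex $w$ at $R$ is $-1$ if $w$ is not an end of one of these demands. Otherwise it is the largest $g\ge0$ such that
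$$\mathrm{dist}_{G_R}(w,A_i)\le4i+1\quad\text{for all }i\le g.$$
Depth can only grow as $R$ moves earlier. We call $w$ *unsettled* in $R$ if its depth at $R$ exceeds its depth at the next round, where all depths after the last round are $-1$. A vertex is unsettled in at most $K+1$ rounds.

Let $R(w,g)$ be the latest round at which $w$ has depth at least $g$, if there is one. Fix a vertex $\pi_g(w)\in A_g$ and a path of at most $4g+1$ hops to it in $G_{R(w,g)}$. For $g=0$, use the tip of the cone of $w$ in that round.

We form a cone $\Gamma_g(w)$ of height $H_g$, with tip $\pi_g(w)$, stamped with the start of $R(w,g)$. Its first $t$ walks come from the cone of $w$ in $R(w,0)$. For $i>t$, its $i$th walk is the path to $\pi_{\lceil(i-t)/a\rceil}(w)$, which has length at most
$$2t\,\bigl(4(i-t)/a+5\bigr)=32(i-t)+10t\le32i.$$
The frame is that of Lemma 3 followed by the sets $A_{\lceil(i-t)/a\rceil}$, so it depends only on $(j,j',g)$. All these cones are passed to the third stage.

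We keep every demand that has an end unsettled in its own round. Any other demand $(u,v)$ is assigned the *class*
$$(z,\ g,\ \pi_g(u),\ \pi_g(v)).$$
Here $g$ is the smaller depth of its ends at its round. The vertex $z\in A_0$, its *anchor*, is the tip of the cone that the demand carries for $u$.

Demands are created unmarked, and marks are permanent. For each class, let $R^*$ be its latest round, and do the following.

1. Take one demand $(u,v)$ of the class from $R^*$. Using its short walk, export $\pi_g(u)$–$u$–$v$–$\pi_g(v)$, stamped with the start of $R^*$. There is one child for each $(j,j',g)$, with level $H_g$, vertex set $A_g$ and length bound $66H_g$.
2. If the class has unmarked demands from $R^*$, mark one of largest stamp.
3. Delete all demands of the class except the marked ones from $R^*$.

▶ **Lemma 5.** *At most $nb^{O(1)}$ demands survive a thinning.*

**Proof.** At most $(K+1)\sum_v\Delta(v)$ demands have an unsettled end.

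Fix $z$ and $g$. Let $R$ be the earliest round with a demand in some class $(z,g,\cdot,\cdot)$, and let $w$ be an end of this demand that has depth exactly $g$. The ball of radius $4g+5$ around $w$ in $G_R$ misses $A_{g+1}$. The graph $G_R$ does not depend on the samples drawn for $(j,j')$. By Lemma 1, applied to all choices of $R$, $w$ and $g$, the ball contains fewer than $b^{a+1}$ vertices of $A_g$.

Both ends of every demand in these classes are within two hops of $z$ in $G_R$. Their images under $\pi_g$ are therefore within $2+2+(4g+1)$ hops of $w$. Summing over $g$, each anchor has at most $b^{2a+3}$ classes.

A round takes part in at most $m$ thinnings, and each marks at most one demand per class. Hence at most $b^{2a+4}$ demands with a given round and anchor are ever marked. The number of demands kept in classes is at most
$$|A_0|\cdot b^{2a+3}\cdot b^{2a+4}\le2nb^7.\qquad◀$$

▶ **Lemma 6.** *At all times, the ends of any demand ever created with stamp $s$ are joined by a sequence of at most six cones and one further walk, all with stamps at least $s$. Each cone is traversed between its vertex and its tip, and has been passed to the third stage. The further walk is a stored long walk or an exported walk.*

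**Proof.** A surviving demand has its own long walk. Suppose $(u,v)$, from round $R$, is deleted. Its ends are settled in $R$, so the stamps of $\Gamma_g(u)$ and $\Gamma_g(v)$ lie after $R$.

If $R$ precedes $R^*$, these two cones and the exported walk of the class suffice.

If $R=R^*$, the demand is unmarked, and step 2 has marked a demand $(u',v')$ of the same class and round with stamp at least $s$. The cones $\Gamma_g(u)$ and $\Gamma_g(u')$ share a tip, as do $\Gamma_g(v)$ and $\Gamma_g(v')$. All four have stamps after $R$. They reduce the claim to the marked demand $(u',v')$. A marked demand can be deleted only in the first way, which adds two cones. ◀

### Maintaining the Cones

We run a separate copy of this stage for each $(j,j',g)$. It has a fixed frame $U_1,\dots,U_H$ with $t\le H\le K+1$. At the end of each block of scale $j'$, it receives at most $n$ cones with stamps in that block.

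Let $q$ be least with $r^q\ge H$, and put
$$\nu_i=\min(r^i,H),\qquad \theta_i=64r\cdot4^{i-1},\qquad d(\lambda)=\min(\lambda,H).$$

A *link* is a stamped walk with a *type* $(i,\lambda,\mu)$. We call $i\in[q]$ its layer, $\lambda$ its owner level and $\mu$ its head level. For a cone at $u$, let $y_0=u$, and for $i\ge1$ let $y_i$ be the end of its $\nu_i$th walk. We replace the cone by the $q$ links $y_{i-1}$–$u$–$y_i$, of types $(i,\nu_{i-1},\nu_i)$.

Define vertex sets by induction on $\mu$, starting with $W_{i,\nu_i}=U_{\nu_i}$. For $1\le\lambda<2H$, let $S_{i,\lambda,\mu}$ be a fresh $b^{d(\lambda)+1}$-sample of $W_{i,\mu}$. For $\mu'>\nu_i$, let $W_{i,\mu'}$ be the union of the sets $S_{i,\lambda,\mu}$ with $\mu+d(\lambda)=\mu'$. Since $2H\le b$, induction gives
$$|W_{i,\mu}|\le2n/b^\mu.$$
In particular, $W_{i,\mu}$ is empty for $\mu>K+1$.

A *table* has one list for each type and owner. When a block of scale $j'$ ends, we put the links of its cones into a new table. When a larger block ends, we merge the tables of its two halves. In both cases we then clean all lists in a fixed order. In Algorithm 3, "add" means inserting the link into its list and cleaning that list at once.

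```
Algorithm 3  Cleaning the list of owner x and type (i,λ,μ), with d = d(λ)
1: while some entry (x,y) is obsolete for S_{i,λ,μ}
2:     let (x,z) be its guard, and call z–x–y the bridge
3:     if μ ≥ H then export the bridge
4:     else for each stored link (y,w) of a type (i+1, μ, μ')
5:              add z–x–y–w with type (i+1, μ+d, μ')
6:     remove (x,y)
7:     add a copy of (x,z) with type (i, λ, μ+d)
```

Line 4 is reached only for $i<q$, because $\nu_q=H$. Line 3 uses one child for each type and each scale of table. That child has level $\mu$, vertex set $W_{i,\mu}$ and length bound $\theta_{i+1}d$.

▶ **Invariant 2.** A link of type $(i,\lambda,\mu)$ has $\lambda<2H$, length at most $\theta_i\lambda$, and its head in $W_{i,\mu}$. If $i=1$, then $\lambda=1$. Otherwise its owner is in $W_{i-1,\lambda}$.

A link made from a cone has length at most $64\nu_i\le\theta_1\nu_{i-1}$. A bridge has length at most $2\theta_i\lambda\le\theta_{i+1}d$. Hence a link made in line 5 has length at most $\theta_{i+1}(\mu+d)$, and there $\mu+d<2H$. The remaining conditions hold because $z\in S_{i,\lambda,\mu}\subseteq W_{i,\mu+d}$.

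▶ **Lemma 7.** *A table uses $nb^{O(1)}$ words, also while it is being cleaned.*

**Proof.** Order the types lexicographically by $(i,\mu,\lambda)$. Lines 5 and 7 create a link only from links of earlier types. The history of a type thus never depends on later types. Fix the samples of all types before $(i,\lambda,\mu)$. This fixes $W_{i,\mu}$ and all links ever created with this type, while $S_{i,\lambda,\mu}$ is still uniform.

Apply Lemma 2 to the links created so far for a given list in this block and its sub-blocks. It shows that the list, when clean, has at most $b^{d(\lambda)+2}\le b^{\lambda+2}$ entries. By Invariant 2, the type has at most $nb^{1-\lambda}$ owners. So a clean table has at most $nb^3$ links of each of its $b^{O(1)}$ types.

A list is cleaned after each addition and receives nothing while it is being cleaned. It therefore exceeds the larger of its initial size and the bound above by at most one. The recursion depth is at most the number of types, and every link has length $b^{O(1)}$. ◀

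▶ **Lemma 8.** *After a cone at $u$ with stamp $s$ has been received, the memory always contains a walk from $u$ to its tip with stamp at least $s$ and length at most*
$$X=\bigl(2^{10}r+2^{14}r\gamma^2\varepsilon^{-1}t^{-\varepsilon/2}C\bigr)K^{1+\varepsilon}.$$

**Proof.** We track links $f_1,\dots,f_q$, one from each layer, with stamps at least $s$ and with $f_1$ owned by $u$. Let $\mu_i$ be the head level of $f_i$. We maintain two conditions.

a) If $\mu_i<H$, the head of $f_i$ owns $f_{i+1}$, and $f_{i+1}$ has owner level $\mu_i$.

b) If $\mu_i\ge H$, the head of $f_i$ is joined to the owner of $f_{i+1}$, or to the tip if $i=q$, by a possibly empty sequence of exported bridges of layer $i$. Their stamps are at least $s$, and their intervals $[\mu,\mu+d)$ are disjoint subsets of $[H,\mu_i)$.

The initial links satisfy both conditions. Replacing a link by a newer one with the same ends and type preserves them.

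Suppose an iteration of Algorithm 3 removes $f_i$. The guard and the bridge have stamps at least $s$, and we take the link of line 7 as the new $f_i$. In case b), we prepend the bridge to the sequence. In case a), we replace $f_{i+1}$ by its extension from line 5, which has the same head and head level. If the new $\mu_i$ is at least $H$, condition b) then holds with an empty sequence.

For this bookkeeping, we count the links that a running iteration has yet to add as present. We must check that line 4 finds $f_{i+1}$ in the table. While a link of layer $i+1$ waits to be added, only iterations in layers above $i$ can start. So no such link is waiting when an iteration in layer $i$ starts.

It remains to add up the lengths. Each exported bridge has $d\le H\le\mu$ and $\mu+d\le K+1$. On $[\mu,\mu+d)$ we have $\mu^{-1-\varepsilon}\le4x^{-1-\varepsilon}$. Hence the bridges of one layer satisfy
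$$\sum d\,F(\mu)\le K+4C(4\gamma K)^{1+\varepsilon}\int_H^\infty\frac{dx}{x^{1+\varepsilon}}\le K+\frac{64\gamma^2CK^{1+\varepsilon}}{\varepsilon H^{\varepsilon}}.$$
By (1), the bridges of layer $i$ cost at most $\theta_{i+1}$ times this sum. Each $f_i$ has length at most $2H\theta_q\le\theta_{q+1}K$. Since $r^{q-1}<H$ and $r^{\varepsilon/2}\ge8$,
$$q\,\theta_{q+1}\le256r\cdot8^{q-1}\le256rH^{\varepsilon/2}.$$
The total length is therefore at most
$$256rH^{\varepsilon/2}\Bigl(2K+\frac{64\gamma^2CK^{1+\varepsilon}}{\varepsilon H^{\varepsilon}}\Bigr),$$
which is at most $X$ because $t\le H\le2K$. ◀

### Combining the Stages

▶ **Theorem 9.** *There is an absolute constant $c$ such that the following holds for all $\varepsilon\in(0,1]$ and $\kappa\ge1$. For a stream of unweighted undirected edges fixed in advance, a randomized algorithm using*
$$O_\varepsilon\bigl(n^{1+1/\kappa}+n\log^c(nN)\bigr)$$
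*bits maintains a subgraph of the last $N$ edges. At any given time, this subgraph is an $O_\varepsilon(\kappa^{1+\varepsilon})$-spanner of the window with probability at least $1-(nN)^{-10}$.*

**Proof.** We first complete the induction for (∗).

*Order of exports.* Each child is associated with one scale. It receives a batch at the end of each block of that scale, and all stamps in the batch lie in that block. So it suffices to sort each batch.

A batch of bridges may be too large to store. However, the computation producing it is deterministic once the samples are fixed. We save its input and rerun it, each time extracting the next export in order of stamp and then serial number.

*The children are valid instances.* An iteration of Algorithm 3 creates one link in its own layer, with a larger head level, and at most $nb$ links in the next layer. Cleaning a table thus takes $(nb)^{O(q)}=n^{O(\log n)}$ iterations. A child on $n'<n$ vertices can therefore use a stream bound $T'=Tn^{O(\log n)}$. For $t\ge4\gamma$, its parameter is at least $b^2$. This is at least $c_\varepsilon\log^3(n'T')$ when $c_\varepsilon$ is large.

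*Space.* By Lemmas 4, 5 and 7, the instance uses $nb^{O(1)}$ words apart from its children, including all samples. Choose $\gamma$ so that this is at most $nb^{\gamma-1}$.

There are $b^{O(1)}$ children. A child of level $\mu$ uses at most $(2n/b^\mu)\,b^{\mu/2}\le2nb^{-t/2}$ of its own words. Each of these, including an attached walk, takes $b^{O(1)}$ words of the parent. If $t$ exceeds a suitable absolute constant, all children together use at most $n$ words.

*Probability.* Lemmas 1 and 2 are invoked at most $T^{O(1)}n^{O(t+\log n)}\le e^{b/8}$ times. The input of a child does not depend on its own random choices. So the space bound fails with probability at most
$$e^{-3b/8}+b^{O(1)}e^{-b^2/4}\le e^{-b/4}.$$

*Stretch.* An edge whose cell is still in memory is spanned with length at most $2\cdot3^t$, by Invariant 1. By Lemmas 4 and 6, any other edge is spanned by at most twelve cones and two further walks, none of them older than the edge. A stored long walk has length at most $2\cdot3^t$. By (1), a walk exported in the second stage costs at most
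$$66H_gF(H_g)\le132K+1056\gamma^2t^{-\varepsilon}CK^{1+\varepsilon}\le X.$$
With Lemma 8, the stretch is at most $14X+4\cdot3^t$. Choose $t$ large enough that, in addition to the conditions above,
$$14\cdot2^{14}r\gamma^2\varepsilon^{-1}t^{-\varepsilon/2}\le\tfrac12.$$
Put $C=2(14\cdot2^{10}r+4\cdot3^t)$, and choose $c_\varepsilon$ last. As $K>1$, the stretch is at most $CK^{1+\varepsilon}$. This proves (∗).

*The window.* Start an instance after every $N$ edges and run it for $2N$ edges. At most two instances are active, and one of them has seen the entire window. We output its stored edges that lie in the window. Take $T\in[2N,4N)$ and
$$b=\bigl\lceil\max\{n^{1/((\gamma+1)\kappa)},\ c_\varepsilon\log^3(nT)\}\bigr\rceil.$$
Then $K\le(\gamma+1)\kappa$, and the space is $O(nb^{\gamma+1})$ bits. An instance that exceeds its space bound is aborted. This has probability at most $e^{-b/4}\le(nN)^{-10}$. ◀

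▶ Remark. Since we maintain a suffix spanner, any window length up to $N$ may be chosen at query time. The theorem thus also covers time-based windows that contain at most $N$ edges.

## 4 The Diameter and k-Center Problems

Now let the edges have lengths in $[1,\alpha]$, for a known $\alpha\ge2$. The window defines a shortest-path metric on $V$, in which distances may be infinite. The $k$-center problem asks for $k$ vertices that minimize the largest distance from a vertex of $V$ to the nearest chosen one.

▶ **Theorem 10.** *For $\varepsilon\in(0,1]$, $\kappa\ge1$ and a stream fixed in advance,*
$$O_\varepsilon\bigl((n^{1+1/\kappa}+n\log^c(nN\log\alpha))\log\alpha\bigr)$$
*bits suffice to approximate all distances, the diameter, and $k$-center for every $k$, within a factor $O_\varepsilon(\kappa^{1+\varepsilon})$. The algorithm returns both values and solutions. At any given time, all answers are correct with probability at least $1-(nN)^{-10}$.*

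**Proof.** Round the lengths up to powers of two. Run the algorithm of Theorem 9 for each of the $O(\log\alpha)$ lengths, leaving the positions of the other edges blank. Requiring also $b\ge c_\varepsilon\log^3(nT\log\alpha)$ pays for a union bound over the lengths.

Let $\sigma$ be the stretch in Theorem 9. The metric $\mathrm{dist}'$ of the union of the spanners satisfies $\mathrm{dist}\le\mathrm{dist}'\le2\sigma\,\mathrm{dist}$. A farthest pair for $\mathrm{dist}'$ is therefore a $2\sigma$-approximate diameter. The farthest-first algorithm of Gonzalez [14] is a 2-approximation for metric $k$-center, so running it on $\mathrm{dist}'$ gives ratio $4\sigma$. ◀

## 5 Lower Bounds

The following bound counts bits and places no restriction on what the algorithm stores. A *$\rho$-estimate* of a value $x$ is a number in $[x,\rho x]$.

▶ **Theorem 11.** *Fix an integer $\rho\ge1$ and let $N\ge n^2$. Any algorithm that returns a $\rho$-estimate of the diameter of an unweighted window with probability at least $2/3$ uses $\Omega_\rho(n^{1+1/(4\rho+1)})$ bits. The same holds for the optimal $k$-center radius for any $k\le n/2$, and for maintaining a $\rho$-spanner.*

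**Proof.** Put $\ell=4\rho+1$. Fix a graph $G$ with $\Omega_\ell(n^{1+1/\ell})$ edges and no cycle of length at most $\ell+1$. Such a graph is obtained from a random graph with edge probability $\delta n^{-1+1/\ell}$, for a small constant $\delta$, by deleting one edge from every short cycle.

Greedily extract edge-disjoint stars with $\ell$ edges each. Fewer than $\ell n$ edges remain, so we get $M=\Omega_\ell(n^{1+1/\ell})$ stars.

We reduce from the index problem. Alice holds $M$ bits and sends one message, from which Bob must recover a bit whose index only he knows. This requires $\Omega(M)$ bits of communication [15]. Alice streams the stars whose bits are 1 and sends the state of the algorithm.

Let Bob's star have center $u$ and leaves $v_1,\dots,v_\ell$, and let $G'$ be $G$ without the edges of this star. By the girth condition, any two of $u,v_1,\dots,v_\ell$ are at distance at least $\ell$ in $G'$. Define
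$$f(x)=\max\Bigl\{0,\ \max_{i}\bigl(i-\mathrm{dist}_{G'}(x,v_i)\bigr)\Bigr\}.$$
Then $f(u)=0$ and $f(v_i)=i$, and $f$ changes by at most 1 along each edge of $G'$. Bob streams a clique on every level set of $f$, followed by the path $u,v_1,\dots,v_\ell$. The stream has at most $n^2$ edges, so nothing expires.

If Bob's bit is 1, every vertex is within distance 2 of $u$. The 1-center radius is then at most 2 and the diameter is at most 4. If his bit is 0, no streamed edge changes $f$ by more than 1. The diameter is then at least $\ell>4\rho$, and the radius exceeds $2\rho$. A $\rho$-estimate of either value reveals the bit.

For $k$ centers, use this construction on $n-k+1$ vertices and add $k-1$ isolated vertices. Finally, a $\rho$-spanner yields a $\rho$-estimate of the diameter. ◀

For $n^2\le N\le n^{O(1)}$, $k\le n/2$ and large fixed $\rho$, Theorems 10 and 11 place the space complexity of these problems on unweighted graphs between $n^{1+\Omega(1/\rho)}$ and $n^{1+O_\varepsilon(\rho^{-1+\varepsilon})}$, for every $\varepsilon>0$.

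## References

1. S. Baswana. Streaming algorithm for graph spanners – single pass and constant processing time per edge. *Inf. Process. Lett.*, 106(3), 2008.
2. S. Baswana and S. Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. *Random Struct. Algorithms*, 30(4), 2007.
3. U. Ben-Levy and M. Parter. New (α, β) spanners and hopsets. In *SODA*, 2020. arXiv:1907.11402.
4. A. S. Biswas, M. Dory, M. Ghaffari, S. Mitrović, and Y. Nazari. Massively parallel algorithms for distance approximation and spanners. In *SPAA*, 2021.
5. L. Blank, S. Cabello, M. Hajiaghayi, R. Krauthgamer, S. Mahabadi, A. Nusser, J. M. Phillips, and J. Sauer. The expiration streaming model: Diameter, k-center, counting, sampling, and friends. arXiv:2509.07587, 2025.
6. T. M. Chan and B. S. Sadjad. Geometric optimization problems over sliding windows. *Int. J. Comput. Geometry Appl.*, 16(2–3), 2006.
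7. E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 55(3), 1997.
8. V. Cohen-Addad, C. Schwiegelshohn, and C. Sohler. Diameter and k-center in sliding windows. In *ICALP*, 2016.
9. M. S. Crouch, A. McGregor, and D. Stubbs. Dynamic graphs in the sliding-window model. In *ESA*, 2013.
10. M. Elkin. Streaming and fully dynamic centralized algorithms for constructing and maintaining sparse spanners. *ACM Trans. Algorithms*, 7(2), 2011.
11. J. Feigenbaum, S. Kannan, A. McGregor, S. Suri, and J. Zhang. Graph distances in the data-stream model. *SIAM J. Comput.*, 38(5), 2008.
12. A. Filtser, M. Kapralov, and N. Nouri. Graph spanners by sketching in dynamic streams and the simultaneous communication model. In *SODA*, 2021.
13. J. Giliberti, M. Hajiaghayi, and M. Monemizadeh. Optimal bounds for sliding-window k-center. arXiv:2612.12019, 2026.
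14. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theor. Comput. Sci.*, 38, 1985.
15. I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 8(1), 1999.
16. M. Thorup and U. Zwick. Approximate distance oracles. *J. ACM*, 52(1), 2005.
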